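# Partial Regularity and Locally Smooth Convergence of the Lifted Entropy Gradient Flow for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modin obtained the polar decomposition of a matrix as the limit of a relative entropy gradient flow on the positive definite matrices. He conjectured that the analogous flow of smooth, strictly convex potentials converges when the target density is log-concave. Dumont, Lacombe, and Vialard constructed weak solutions and proved convergence results in $L^2$.

We study the regularity of these solutions. Suppose that the source and target have smooth positive densities on $\mathbb R^n$, that the source has a finite second moment, and that the target is log-concave. We prove that every weak solution is smooth in space, has a positive definite Hessian, and satisfies Modin's equation, outside a closed set whose time slices are all Lebesgue null. This singular set leaves each ball in finite time, and on each ball the flow converges to the optimal transport map in every $C^k$ norm. For an $\alpha$-strongly log-concave target the rate is $e^{-\alpha t}$, as in the matrix theorem. We do not show that the singular set is empty.

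## 1. Introduction

The positive factor in the polar decomposition of a matrix is an optimal transport map between Gaussian distributions [4]. Modin [15] used this to compute the factor dynamically. He lifted relative entropy from densities to maps and restricted it to the *polar cone*, which consists of gradients of convex functions. For Gaussian distributions and linear maps, he proved that the resulting gradient flow converges exponentially to the optimal map [15, §2.4.3].

The construction also makes sense for nonlinear maps. Let $\mu_0=\rho_0\,dx$ and $\mu_1=e^{-V}dx$ be probability measures on $\mathbb R^n$. Our standing assumption is
$$
\rho_0,V\in C^\infty(\mathbb R^n),\qquad \rho_0>0,\qquad \int|x|^2d\mu_0<\infty,\qquad \nabla^2V\ge\alpha I\ \text{ with }\alpha\ge0. \tag{H}
$$
In terms of a convex potential $\phi$, the lifted gradient flow [15, §2.2.3] is
$$
\nabla\cdot(\rho_0\nabla\dot\phi)=-\nabla\cdot\nabla\cdot\big(\rho_0(\nabla^2\phi)^{-1}\big)-\nabla\cdot\big(\rho_0\nabla V(\nabla\phi)\big). \tag{1}
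$$
Modin conjectured that (1) has a unique limit among the strictly convex functions [15, §4.1.1].

The closest earlier work is by Dumont, Lacombe, and Vialard [7], who treat the question on the closed cone of gradients of convex functions in $L^2(\mu_0)$. Among other results, they prove global existence and, for $\alpha>0$, exponential convergence in $L^2(\mu_0)$. Elements of that cone can be discontinuous or have degenerate derivatives, and the convexity constraint can add a Lagrange multiplier to (1). The weak theory therefore does not decide whether the flow is smooth anywhere, or whether it solves (1).

These are the questions addressed here. The leading operator on the right of (1) is a weighted form of Abreu's operator [1]. The same operator drives the Calabi flow on complex tori, for which Huang [10] proved smoothing of weak invariant solutions in dimension two. In (1), however, the time derivative is found by solving an elliptic equation on all of $\mathbb R^n$, so the evolution is nonlocal. For the companion vertical flow of matrices, see Jansson and Modin [11].

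### 1.1. Contributions

Under (H), and in every dimension, the new results are

- partial regularity of the weak flow at every positive time (Theorem 2.2(i));
- regularity on each ball after a finite time, and convergence there in every $C^k$ norm, at the rate of the matrix theorem when $\alpha>0$ (Theorem 2.2(ii));
- regularity on each ball for a short initial time, if the initial potential is smooth with positive definite Hessian and finite entropy (Theorem 2.2(iii));
- for Gaussian distributions, an explicit expanding region of regularity (Corollary 4.1).

All four follow from a local regularity criterion, Theorem 3.2. The weak theory recalled in §2.1 is known [5, 7].

The proof borrows several general ideas. Comparison of a solution with its mollification goes back to Anzellotti and Giaquinta [3]. Regularity of solutions close to a quadratic is the theme of Savin [16], and multipliers for the convexity constraint were identified by Lions [12]. The iteration over rapidly decreasing scales is of Nash–Moser type [9]. What is specific to (1) is the choice of test function in §3.4. It controls the Hessian and its inverse, while turning the nonlocal term into a time derivative.

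## 2. Lifted gradient flow on the closed polar cone

### 2.1. Weak solutions

If the distributional Hessian of a function $v$ is a measure, we split it into absolutely continuous and singular parts, $D^2v=\nabla^2v\,dx+D_s^2v$. We write $M:N=\operatorname{tr}(M^\top N)$, and $\odot$ for the symmetrized tensor product.

Let $K\subset L^2(\mu_0;\mathbb R^n)$ be the closed convex cone of gradients of convex functions on $\mathbb R^n$. For $\nabla\phi\in K$, let $E(\nabla\phi)$ be the Kullback–Leibler divergence of $(\nabla\phi)_*\mu_0$ from $\mu_1$. Set $E=+\infty$ outside $K$. This is minus the functional of [15], and it is lower semicontinuous.

By the change of variables formula ([14], [2, Lemma 5.5.3]), $E(\nabla\phi)$ is infinite unless $\nabla^2\phi>0$ almost everywhere. In that case
$$
E(\nabla\phi)=\int\big(\log\rho_0-\log\det\nabla^2\phi+V(\nabla\phi)\big)\,d\mu_0. \tag{2}
$$
Hence $E$ is $\alpha$-convex. It vanishes only at the unique gradient of a convex function, $\nabla\phi_\infty$, that pushes $\mu_0$ to $\mu_1$ [4, 13]. Since both densities are smooth and positive on $\mathbb R^n$, this map is a smooth diffeomorphism [6, Corollary 5]. The integrand in (2) vanishes identically for $\phi_\infty$, and differentiating this identity shows that $\phi_\infty$ is a stationary solution of (1).

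The domain of $E$ is dense in $K$. Indeed, let $\phi^L$ be the largest $L$-Lipschitz minorant of $\phi$. Then $\nabla\phi^L\to\nabla\phi$ in $L^2(\mu_0)$, and the integrand in (2) is bounded above for $(1-s)\phi^L+s\phi_\infty$ when $0<s<1$.

The theory of convex gradient flows in Hilbert space [5, Ch. III] now gives the following. For each $\nabla\phi_0\in K$ there is a unique curve $\nabla\phi_t$ starting at $\nabla\phi_0$, continuous for $t\ge0$ and locally Lipschitz for $t>0$, with
$$
-\nabla\dot\phi_t\in\partial E(\nabla\phi_t)\quad\text{for almost every }t.
$$
We call it the *weak solution*. With $d(t)=\|\nabla\phi_t-\nabla\phi_\infty\|_{L^2(\mu_0)}$, it satisfies
$$
d(t)\le e^{-\alpha t}d(0),\qquad E(\nabla\phi_t)\le\frac{d(0)^2}{2t},\qquad \|\nabla\dot\phi_t\|_{L^2(\mu_0)}\le\frac{d(s)}{t-s}\quad(0\le s<t). \tag{3}
$$
Moreover, $\int_0^\infty\|\nabla\dot\phi_t\|^2_{L^2(\mu_0)}dt\le E(\nabla\phi_0)$. We normalize $\phi_t$ and $\phi_\infty$ to have mean zero on the unit ball $B_1$.

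### 2.2. The main result

**Definition 2.1.** A point of $(0,\infty)\times\mathbb R^n$ is *regular* if it has a neighborhood in which

- $\phi$ is $C^\infty$ in $x$, and $\nabla^2\phi>0$;
- all $x$-derivatives of $\phi$ are locally Lipschitz in $(t,x)$;
- for almost every $t$, equation (1) holds pointwise in $x$.

The other points form the *singular set*, which is closed in $(0,\infty)\times\mathbb R^n$.

**Theorem 2.2.** *Assume (H), and let $\phi$ be the weak solution with arbitrary initial datum $\nabla\phi_0\in K$.*

(i) *For every $t>0$, the point $(t,x)$ is regular for almost every $x$.*

(ii) *For every $R>0$ there is $t_R<\infty$ such that $[t_R,\infty)\times B_R$ consists of regular points. For every $k$, we have $\phi_t\to\phi_\infty$ in $C^k(B_R)$ as $t\to\infty$. If $\alpha>0$, then*
$$
\|\phi_t-\phi_\infty\|_{C^k(B_R)}\le C_{k,R}\,e^{-\alpha t},\qquad t\ge t_R .
$$

(iii) *Suppose also that $\phi_0$ is smooth, $\nabla^2\phi_0>0$, and $E(\nabla\phi_0)<\infty$. Then for every $R>0$ there is $\tau_R>0$ such that $(0,\tau_R]\times B_R$ consists of regular points. For every $k$, we have $\phi_t\to\phi_0$ in $C^k(B_R)$ as $t\to0$.*

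*The times and constants may depend on $\mu_0,\mu_1$, and $\phi_0$.*

In [15] the flow starts at the identity map. Part (iii) covers this case whenever $\mu_0$ has finite entropy relative to $\mu_1$.

We use the gradient flow structure locally through the next lemma.

**Lemma 2.3.** *For almost every $t>0$, and every compactly supported Lipschitz function $v$ such that $\phi_t+v$ is convex,*
$$
\int\rho_0\big(\nabla\dot\phi_t+\nabla V(\nabla\phi_t)\big)\cdot\nabla v\,dx\ \ge\ \int\rho_0\,(\nabla^2\phi_t)^{-1}:\nabla^2v\,dx .
$$

*Proof.* Apply the subgradient inequality to $\phi_t+sv$, use (2), and divide by $s\in(0,1/2)$. Write $A=\nabla^2\phi_t$. Since $A+s\nabla^2v\ge(1-s)A$,
$$
s^{-1}\big(\log\det(A+s\nabla^2v)-\log\det A\big)\ge-2n .
$$
The left side vanishes outside the support of $v$ and tends to $A^{-1}:\nabla^2v$ as $s\to0$. Fatou's lemma gives the claim. ∎

## 3. Regularity near quadratic potentials

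Put $Q_R=(-R,0)\times B_R$. Throughout this section we fix a quadratic $q(x)=\frac12x^\top A_0x$, a weight $\rho(x)$, and a measurable drift $b(t,x,y)$, with
$$
\Gamma^{-1}I\le A_0\le\Gamma I,\qquad \rho\ge\Gamma^{-1},\qquad \|\rho\|_{C^k(\mathbb R^n)}+\sup_t\|b(t,\cdot,\cdot)\|_{C^k(B_5\times B_{6\Gamma})}\le\Gamma_k
$$
for all $k\ge0$. We call $n$, $\Gamma\ge1$, and $(\Gamma_k)$ the *data*. Constants $C$ depend only on the data and on any displayed subscripts.

**Definition 3.1.** A *local solution* is a function $\phi$ on $Q_5$, convex in $x$, with $\nabla\phi\in H^1((-5,0);L^2(B_5))$ and with the following property. For almost every $t$, the matrix $G=(\nabla^2\phi)^{-1}$ exists almost everywhere, and
$$
\int\rho\big(\nabla\dot\phi+b(t,x,\nabla\phi)\big)\cdot\nabla v\,dx\ge\int\rho\,G:\nabla^2v\,dx \tag{4}
$$
whenever $v$ is Lipschitz with compact support in $B_5$ and $\phi(t,\cdot)+v$ is convex.

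**Theorem 3.2.** *There is $\varepsilon>0$, depending only on the data, with the following property. If a local solution satisfies*
$$
\int_{B_5}|\nabla\phi(0,x)-A_0x|^2dx+\iint_{Q_5}|\nabla\dot\phi|^2\le\varepsilon^2, \tag{5}
$$
*then for all $t\in[-1,0]$ and all $k$,*
$$
\|\nabla\phi(t,\cdot)\|_{C^k(B_1)}\le C_k,\qquad \nabla^2\phi(t,\cdot)\ge(2\Gamma)^{-1}I\ \text{ on }B_1 .
$$
*Furthermore, $\nabla\cdot(\rho\nabla\dot\phi)=-\nabla\cdot\nabla\cdot(\rho G)-\nabla\cdot(\rho\, b(t,x,\nabla\phi))$ as distributions in $Q_1$.*

The proof occupies the rest of the section. We construct smooth approximations of $\phi$ at finer and finer scales, whose error decays faster than any power of the scale.

If $u+\Gamma|\cdot|^2$ is convex on $B_r(x)$ and $u$ is differentiable at $x$, then
$$
r^{-1}|u(x)|+|\nabla u(x)|\le C\big(r+r^{-1-n/2}\|u\|_{L^2(B_r(x))}\big). \tag{6}
$$
This is the interior estimate for convex functions [8, §6.3], applied to $u+\Gamma|\cdot-x|^2$.

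By adding a function of time, we arrange that $\phi-q$ has mean zero on $B_5$. Then (5) and the Poincaré inequality give $\sup_t\|\phi-q\|_{L^2(B_5)}\le C\varepsilon$. Use (6) with $r=\varepsilon^{2/(n+4)}$. For small $\varepsilon$ we obtain
$$
\eta:=\operatorname*{ess\,sup}_{Q_4}\big(|\phi-q|+|\nabla(\phi-q)|\big)\le C\varepsilon^{2/(n+4)},\qquad \iint_{Q_5}|\dot\phi|^2+|\nabla\dot\phi|^2\le1. \tag{7}
$$

### 3.1. The Lagrange multiplier

We first replace the inequality (4) by an equation. Write
$$
L(v)=\int_{-3}^0\!\int\rho\big(\nabla\dot\phi+b(t,x,\nabla\phi)\big)\cdot\nabla v\,dx\,dt .
$$
A pair $(\chi,\zeta)$ is *admissible* if $\chi$ is smooth on $[-5,0]\times\mathbb R^n$, $\zeta\in L^\infty_tW^{2,\infty}_x$, and both vanish for $t\le-3$ and for $|x|\ge3$. They need not vanish at $t=0$.

**Lemma 3.3.** *For small $\varepsilon$ we have $\|G\|_{L^1(Q_3)}\le C$. Moreover, there is a linear functional $\Lambda$ on the symmetric matrix fields in $L^\infty(Q_3)$, of norm at most $C$ and nonnegative on positive semidefinite fields, such that*
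$$
\sigma(M):=\iint\rho\,G:M+\Lambda(M)
$$
*satisfies, for every admissible pair,*
$$
L(\chi\phi+\zeta)=n\iint\rho\chi+\sigma\big(2\nabla\chi\odot\nabla\phi+\phi\nabla^2\chi+\nabla^2\zeta\big). \tag{8}
$$

*Proof.* Let $q_1=q+(12-|x|^2)/(4\Gamma)$, so that $\nabla^2q_1\ge(2\Gamma)^{-1}I$. By (7), $q_1>\phi$ on $\overline B_3$, and $q_1<\phi$ where $13\le|x|^2<16$. Let $v_0=(q_1-\phi)_+$ on $B_4$, extended by zero. Then $\phi+v_0$ is convex and equals $q_1$ near $\overline B_3$. Since $G:\nabla^2v_0=G:\nabla^2(\phi+v_0)-n$ and $|L(v_0)|\le C$, inequality (4) gives $\iint_{Q_3}\operatorname{tr}G\le C$.

For an admissible pair put $v=\chi\phi+\zeta$, and let $M=M(\chi,\zeta)$ be the matrix field in (8). Thus $D^2v=\chi D^2\phi+M$. Define the linear functional
$$
\ell(\chi,\zeta)=L(v)-\iint\rho\,(n\chi+G:M).
$$
Suppose that $M\ge-cI$ with $c\ge0$. For small $s>0$,
$$
D^2\big(\phi+s(v+2\Gamma cv_0)\big)=(1+s\chi-2s\Gamma c)D^2\phi+s\big(M+2\Gamma c\,D^2(\phi+v_0)\big)\ge0 .
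$$
So (4) applies to $s(v+2\Gamma cv_0)$. Because $G:\nabla^2v_0\ge-n$, it yields $\ell(\chi,\zeta)\ge-Cc$. Changing the sign of the pair, we get
$$
\ell(\chi,\zeta)\le p(M(\chi,\zeta)),\qquad p(M):=C\,\|(\lambda_{\max}(M))_+\|_{L^\infty}.
$$
In particular, $\ell$ depends only on $M(\chi,\zeta)$. Since $p$ is sublinear, the Hahn–Banach theorem extends $\ell$ to a functional $\Lambda\le p$. This inequality implies both the norm bound and positivity. ∎

### 3.2. The excess

Let $S\in L^\infty_tC^3_x(Q_3)$ satisfy $(2\Gamma)^{-1}I\le\nabla^2S\le2\Gamma I$. Set
$$
G_S=(\nabla^2S)^{-1},\qquad \sigma_S(M)=\iint\rho\,G_S:M,\qquad g=G_S:\nabla^2\phi+G:\nabla^2S-2n .
$$
In $\sigma_S(M)$ we also allow $M$ to be a measure in $x$. If $\beta_i$ are the eigenvalues of $G_S\nabla^2\phi$, then $g=\sum(\beta_i-1)^2/\beta_i\ge0$.

For a bounded weight $\chi\ge0$ on $Q_3$, the *excess* of $\phi$ over $S$ is
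$$
N_S(\chi)=\iint\rho\chi g+\sigma_S(\chi D_s^2\phi)+\Lambda(\chi\nabla^2S).
$$
All three terms are nonnegative and monotone in $\chi$. We abbreviate $N_S(1_{Q_R})$ to $N_S(R)$.

**Lemma 3.4.** (a) *On $Q_R$, $R\le3$, we can write $D^2(\phi-S)=F_1+F_2$, where $F_1$ has total variation at most $CN_S(R)$ and $\|F_2\|^2_{L^2}\le CN_S(R)$. For bounded $M$ vanishing outside $Q_R$,*
$$
|(\sigma-\sigma_S)(M)|\le C\big(N_S(R)^{1/2}\|M\|_{L^2}+N_S(R)\|M\|_{L^\infty}\big). \tag{9}
$$

(b) *Let $(\chi,\zeta)$ be admissible with $\chi\ge0$. Put $w=\phi-S$, $v=\chi w+\zeta$, and $M=2\nabla\chi\odot\nabla w+w\nabla^2\chi+\nabla^2\zeta$. Then*
$$
N_S(\chi)=\sigma_S(D^2v)-L(v)+(\sigma-\sigma_S)(M). \tag{10}
$$

*Proof.* (a) By the formula for $g$, the quantity $|\nabla^2\phi-\nabla^2S|+|G-G_S|$ is at most $C\sqrt g$ where $g\le1$, and at most $Cg$ elsewhere. The remaining two terms of the excess bound the mass of $D_s^2\phi$ on $Q_R$ and the number $\Lambda(1_{Q_R}I)$. Finally, positivity gives $|\Lambda(M)|\le\|M\|_{L^\infty}\Lambda(1_{Q_R}I)$.

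(b) Apply (8) to the pair $(\chi,\zeta-\chi S)$, and expand $D^2v$. This gives
$$
L(v)=n\iint\rho\chi-\sigma(\chi\nabla^2S)+\sigma(M),\qquad
\sigma_S(D^2v)=\sigma_S(\chi D^2\phi)-n\iint\rho\chi+\sigma_S(M).
$$
Subtract, and use $N_S(\chi)=\sigma_S(\chi D^2\phi)+\sigma(\chi\nabla^2S)-2n\iint\rho\chi$. ∎

### 3.3. Smoothing operators

Fix a smooth radial function $\vartheta:\mathbb R^n\to[0,\pi/2]$, equal to $0$ for $|\xi|\le1$ and to $\pi/2$ for $|\xi|\ge2$. For $0<2\iota\le h\le1$, define self-adjoint Fourier multipliers in $x$ by their symbols:
$$
P_h:\ \cos^2\vartheta(h\xi),\qquad J_h:\ \cos\vartheta(h\xi)\sin\vartheta(h\xi),\qquad \Theta:\ |\xi|^{-1}\cos\vartheta(\iota\xi)\sin\vartheta(h\xi).
$$
They satisfy
$$
J_h^2=P_h(I-P_h),\qquad -\Delta\Theta^2=P_\iota-P_h. \tag{11}
$$

**Lemma 3.5.** *Let $p\in\{2,\infty\}$, $l=\log(2/\iota)$, and $T\in\{P_h,P_\iota,J_h\}$. For smooth $a$,*
$$
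\begin{aligned}
\|[T,a]f\|_{W^{1,p}}&\le C\|a\|_{W^{1,\infty}}\|f\|_{L^p},&\quad
\|[T,a]f\|_{W^{2,p}}&\le C\|a\|_{W^{2,\infty}}\|f\|_{W^{1,p}},\\
\|\Theta f\|_{W^{1,p}}&\le Cl\,\|f\|_{L^p},&
\|[\Theta,a]f\|_{W^{2,p}}&\le Cl\,\|a\|_{W^{2,\infty}}\|f\|_{L^p}.
\end{aligned}
$$
*For every $j$ and $\delta\ge h$, the kernel of $\Theta$ has $W^{1,1}$ norm at most $C_j\,l\,(h/\delta)^j$ on $\{|x|>\delta\}$.*

*Proof.* Let $k$ be a Schwartz function and $k_r=r^{-n}k(\cdot/r)$, with $r\le2$. The commutator of convolution by $k_r$ with $a$ has kernel $k_r(x-y)(a(y)-a(x))$. Differentiate in $x$, and use $|a(y)-a(x)|\le\|\nabla a\|_\infty|x-y|$ and Young's inequality. The commutator then has norm at most $C\|a\|_{W^{1,\infty}}$ from $L^p$ to $W^{1,p}$, and at most $Cr^{-1}\|a\|_{W^{2,\infty}}$ from $L^p$ to $W^{2,p}$.

This gives the first estimate. The second follows from $\partial[T,a]f=[T,a]\partial f+[T,\partial a]f$.

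A dyadic partition in frequency writes the kernel of $\Theta$ as a sum of at most $Cl$ terms $r\,k_r$. Here $r\le2h$, and $k$ ranges over a fixed bounded set of Schwartz functions. Summing over these terms proves the remaining assertions. ∎

### 3.4. Improvement of the approximation

Let $\|\cdot\|_{p,k}$ denote the norm of $L^p((-5,0);W^{k,p}(\mathbb R^n))$. We take the $W^{3,\infty}$ norm to dominate the operator norm of the Hessian.

For $R\in[1,2]$, call $S=q+s$ an *$(m,\lambda,R)$-approximation* if $s\in H^1((-5,0);L^2(\mathbb R^n))$ has spatial Fourier support in $\{|\xi|\le2/\lambda\}$ and
$$
\|s\|_{\infty,3}\le(2\Gamma)^{-1}-2\lambda,\qquad \|\dot s\|_{2,0}\le\lambda^{-1}, \tag{12}
$$
$$
N_S(R)\le\lambda^m,\qquad \iint_{Q_R}|\phi-S|^2+|\nabla(\phi-S)|^2\le\lambda^{m+3/2}. \tag{13}
$$

**Proposition 3.6.** *There is $m_0=m_0(n)$, and for each $m\ge m_0$ a number $\delta_*(m)>0$ depending also on the data, such that the following holds. Let $S$ be an $(m,\lambda,R)$-approximation, with*
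$$
\delta:=\lambda^{1/(16m)}\le\delta_*(m),\qquad R-6\delta\ge1 .
$$
*Then there is an $(m+\frac1{32},\lambda\delta,R-6\delta)$-approximation $S'$. It satisfies*
$$
\|S'-S\|_{\infty,k}\le C_k\lambda^{m/4-2k-n-1} \tag{14}
$$
*for all $k$, with $C_k$ independent of $m$ and $\lambda$.*

*Proof.* Assume $m\ge20n+84$, and set
$$
h=\lambda\delta,\qquad \iota=\lambda^m,\qquad X=\lambda^{m/2+3/4}.
$$
We write $Y\lesssim Z$ for $Y\le C_m\delta^{-c}Z$, where $c$ depends only on $n$. For example, $h^{-1}\lesssim\lambda^{-1}$ and $\log(2/\iota)\lesssim1$.

For $i=1,2,3$, choose smooth cutoffs $0\le\chi_i\le1$ that equal $1$ on $Q_{R-2i\delta}$ and, for $t<0$, vanish outside $Q_{R-(2i-1)\delta}$. We take their derivatives of order $k$ to be bounded by $C_k\delta^{-k}$. Define
$$
U=\chi_1(\phi-S),\qquad S'=S+P_hU,\qquad w=(I-P_h)U .
$$
Where $\chi_1=1$, we have $\phi=S+U=S'+w$.

*Step 1: size of the correction.* Put $u=\phi-S$. By (7), (12), and (13),
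$$
\sup_{-R<t<0}\|u\|^2_{L^2(B_R)}\le X^2+2X(1+\lambda^{-1})\le C\lambda^{m/2-2}.
$$
Apply (6) with $r=\lambda^{10}$. By the lower bound on $m$, it gives $|u|\le C\lambda^{20}$ and $|\nabla u|\le C\lambda^{10}$ on $Q_{R-\delta}$. Hence
$$
\|U\|_{\infty,1}\lesssim\lambda^{10},\qquad \|U\|_{2,1}\lesssim X,\qquad \|\dot U\|_{2,1}\lesssim\lambda^{-2}. \tag{15}
$$
The last bound uses Bernstein's inequality for $\dot s$.

Bernstein's inequality also gives $\|P_hU\|_{\infty,k}\le C_kh^{-k-n/2}\lambda^{m/4-1}$. As $h\ge\lambda^2$, this proves (14). For small $\delta$ we therefore have
$$
\|P_hU\|_{\infty,3}\le\lambda,\qquad \|\dot s+P_h\dot U\|_{2,0}\le2\lambda^{-1}+2\le h^{-1}.
$$
So $S'$ satisfies (12) and the Fourier support condition at scale $h$.

*Step 2: high frequencies.* By Lemma 3.4(a) and (13), $D^2U$ is the sum of a measure of mass $\lesssim\lambda^m$ and a function of $L^2$ norm $\lesssim\lambda^{m/2}$. For $r\le1$, let $w_r=(I-P_r)U$. Its frequencies lie in $\{|\xi|\ge1/r\}$, and
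$$
\|(I-P_r)w_r\|_{2,0}\le\|w_r\|_{2,0}\le r\|\nabla w_r\|_{2,0},\qquad \|(I-P_r)w_r\|_{\infty,0}\lesssim r\lambda^{10}.
$$
Inserting these bounds into $\|\nabla w_r\|_{2,0}^2=-\langle\Delta U,(I-P_r)w_r\rangle$ gives $\|w_r\|_{2,1}^2\lesssim\lambda^m(r\lambda^{10}+r^2)$. In particular,
$$
\|w\|^2_{2,1}\lesssim\lambda^{m+2},\qquad \|(I-P_\iota)U\|_{2,1}\lesssim\lambda^{m+5}. \tag{16}
$$

*Step 3: the test function.* To estimate the new excess we test with $\rho\chi_3w$, plus a correction adapted to the time derivative. Set
$$
\omega=-\nabla\cdot(\rho\nabla U),\qquad y=\Theta(\chi_3\Theta\omega),\qquad z=y-\rho\chi_3(P_\iota-P_h)U .
$$
The test function has two useful expressions:
$$
v:=\rho\chi_3w+\chi_2z=\chi_2y+\rho\chi_3(I-P_\iota)U. \tag{17}
$$
Since $\omega=-\Delta(\rho U)+\nabla\cdot(U\nabla\rho)$, identity (11) gives
$$
z=\chi_3[P_\iota-P_h,\rho]U+\chi_3\Theta^2\nabla\cdot(U\nabla\rho)+[\Theta,\chi_3]\Theta\omega .
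$$
The operator $\Theta$ commutes with derivatives. Thus Lemma 3.5 yields, for $p\in\{2,\infty\}$,
$$
\|\Theta\omega\|_{p,0}+\|z\|_{p,2}\lesssim\|U\|_{p,1}.
$$
Consequently $D^2v=\rho\chi_3D^2w+M$, where $M=2\nabla(\rho\chi_3)\odot\nabla w+w\nabla^2(\rho\chi_3)+\nabla^2(\chi_2z)$, and
$$
\|M\|_{2,0}+\|v\|_{2,1}\lesssim X,\qquad \|M\|_{\infty,0}\lesssim\lambda^{10}. \tag{18}
$$

Apply (10) to $S'$ and the pair $(\rho\chi_3,\chi_2z)$:
$$
N_{S'}(\rho\chi_3)=\sigma_{S'}(D^2v)-L(v)+(\sigma-\sigma_{S'})(M). \tag{19}
$$
We shall show that each term on the right is $\lesssim\lambda^{m+1/2}=\lambda^{-1}X^2$.

The field $F=\nabla^2P_hU=\nabla^2S'-\nabla^2S$ satisfies
$$
\|F\|_{2,0}\lesssim\lambda^{-1}X,\qquad \|F\|_{2,1}\lesssim\lambda^{-2}X,\qquad \|F\|_{\infty,0}\lesssim\lambda^9. \tag{20}
$$
Since $|G_{S'}-G_S|\le C|F|$, estimates (9), (18), and (20) bound the last term of (19):
$$
|(\sigma-\sigma_{S'})(M)|\lesssim\lambda^{m/2}X+\lambda^{m+10}+\lambda^{-1}X^2\lesssim\lambda^{m+1/2}.
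$$

*Step 4: separation of frequencies.* Call a function $f$ *slow* if $\|\partial_x^\beta f\|_{L^2(Q_R)}\le C_\beta\lambda^{-|\beta|-3}$ for all $\beta$. By (12), Bernstein's inequality, and the chain rule, the following functions are slow:
$$
\nabla\cdot\nabla\cdot(\rho G_S),\qquad \nabla\cdot\big(\rho\,b(t,x,\nabla S)\big),\qquad \nabla\cdot(\rho\nabla\dot S).
$$
The frequencies of $y$ lie in $\{|\xi|\ge1/h\}$. For slow $f$ and every $k$, it follows that
$$
\Big|\iint f\chi_2y\Big|\le C_kh^k\|\chi_2f\|_{2,k}\|y\|_{2,0}\le C_k\delta^k\lambda^{-3}\|y\|_{2,0}.
$$
The same argument applies to $\rho\chi_3(I-P_\iota)U$. Taking $k\ge16m(m+4)$ and using (17), we find
$$
\Big|\iint f\chi_2y\Big|+\Big|\iint fv\Big|\lesssim\lambda^{m+1}\qquad\text{for slow }f. \tag{21}
$$

*Step 5: the term $-L(v)$.* Replacing $b(t,x,\nabla\phi)$ by $b(t,x,\nabla S)$ changes $L(v)$ by $\lesssim X^2$. After this replacement, (21) bounds the drift term.

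By (17), the part of $L(v)$ that contains the time derivative equals
$$
\begin{aligned}
&\iint\rho\nabla\dot\phi\cdot\nabla\big(\rho\chi_3(I-P_\iota)U\big)+\iint\rho\nabla\dot S\cdot\nabla(\chi_2y)\\
&\qquad-\iint\rho\nabla\dot U\cdot\nabla\big((1-\chi_2)y\big)+\iint\rho\nabla\dot U\cdot\nabla y .
\end{aligned}
$$
The first three integrals are $\lesssim\lambda^{m+1}$ in absolute value. For the first, use (7) and (16). For the second, use (21). For the third, note that at each time the supports of $1-\chi_2$ and $\chi_3$ are at distance at least $\delta$. We may then use (15) and the kernel estimate of Lemma 3.5, with $h/\delta=\lambda$.

By the definition of $y$, the fourth integral is
$$
\iint\chi_3\,(\Theta\dot\omega)(\Theta\omega)=\frac12\int\chi_3|\Theta\omega|^2dx\,\Big|_{t=0}-\frac12\iint\dot\chi_3|\Theta\omega|^2 .
$$
The boundary term is nonnegative, and the other term is $\lesssim X^2$ in absolute value. Altogether, $-L(v)\lesssim\lambda^{m+1}$.

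*Step 6: the term $\sigma_{S'}(D^2v)$.* We use the exact expansion
$$
G_{S'}=G_S-G_SFG_S+G_SFG_{S'}FG_S .
$$
By (21), the first summand contributes $\lesssim\lambda^{m+1}$. For the third, integrate by parts once. Both $G_S$ and $G_{S'}$ have bounded $x$-derivatives by (12), so its contribution is at most
$$
C\|F\|_{\infty,0}\|F\|_{2,1}\|v\|_{2,1}\lesssim\lambda^7X^2 .
$$

In the middle summand, insert $D^2v=\rho\chi_3D^2w+M$. The part with $M$ is $\lesssim\lambda^{-1}X^2$. What remains is
$$
-\langle\mathcal BP_hD^2U,\ (I-P_h)D^2U\rangle,\qquad \mathcal BY:=\rho^2\chi_3\,G_SYG_S .
$$
Here the brackets denote the $H^1$–$H^{-1}$ pairing, integrated in time. At each point, $\mathcal B$ is a nonnegative operator on symmetric matrices, and $\|\mathcal B\|_{\infty,1}\lesssim1$. By (11),
$$
(I-P_h)\mathcal BP_h=J_h\mathcal BJ_h-[J_h,\mathcal B]J_h-[P_h,\mathcal B]P_h .
$$
The operator $J_h\mathcal BJ_h$ is nonnegative, so it can be dropped in an upper bound. By Lemma 3.5, the commutators contribute
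$$
\lesssim\big(\|J_hD^2U\|_{2,0}+\|P_hD^2U\|_{2,0}\big)\|U\|_{2,1}\lesssim\lambda^{-1}X^2 .
$$
Thus $\sigma_{S'}(D^2v)\lesssim\lambda^{m+1/2}$.

*Step 7: conclusion.* From (19) and (16) we now have
$$
N_{S'}(R-6\delta)\le C_m\delta^{-c}\lambda^{m+1/2},\qquad \|w\|_{2,1}^2\le C_m\delta^{-c}\lambda^{m+2}.
$$
Choose $m_0\ge\max(20n+84,c/2)$, so that $\delta^{-c}\le\lambda^{-1/8}$. Then choose $\delta_*(m)$ so small that also $C_m\lambda^{1/8}\le1$. The two quantities are then at most $\lambda^{m+1/4}$ and $\lambda^{m+7/4}$. With $m'=m+\frac1{32}$ and $h=\lambda^{1+1/(16m)}$, these numbers are at most $h^{m'}$ and $h^{m'+3/2}$. Hence $S'$ satisfies (13). ∎

### 3.5. Iteration

*Proof of Theorem 3.2.* We may assume that $\delta_*(m)\le2^{-32m-1}$. Fix $\lambda_0\le(4\Gamma)^{-1}$ such that $\delta_0=\lambda_0^{1/(16m_0)}\le\delta_*(m_0)$.

Apply (10) with $S=q$, $\zeta=0$, and a fixed cutoff equal to $1$ on $Q_2$. Integrating by parts in the first term, and using (7) and Lemma 3.3, we get $N_q(2)\le C\eta$. For small $\varepsilon$, therefore, $S_0=q$ is an $(m_0,\lambda_0,2)$-approximation.

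Suppose $S_j$ is an $(m_j,\lambda_j,R_j)$-approximation with $\delta_j=\lambda_j^{1/(16m_j)}\le\delta_*(m_j)$. Proposition 3.6 produces $S_{j+1}$, with $\lambda_{j+1}=\lambda_j\delta_j$ and $R_{j+1}=R_j-6\delta_j$. Put
$$
m_{j+1}=\begin{cases}m_j+\frac1{32}&\text{if }\delta_j\le\delta_*(m_j+\frac1{32}),\\ m_j&\text{otherwise.}\end{cases}
$$
In both cases $S_{j+1}$ is an $(m_{j+1},\lambda_{j+1},R_{j+1})$-approximation, and
$$
\delta_{j+1}\le\delta_j^{\,1+1/(32m_j+1)}\le\delta_j/2 .
$$
Thus $\delta_{j+1}\le\delta_*(m_{j+1})$, and all radii are at least $2-12\delta_0\ge1$. The iteration continues indefinitely. Since $\delta_j\to0$, the sequence $m_j$ cannot become constant, so $m_j\to\infty$.

By (14), the sequence $S_j$ converges in $L^\infty_tC^k_x$ for every $k$, with bounds depending only on the data. By (13), its limit on $Q_1$ is $\phi$. This proves the stated bounds for almost every $t$, and continuity in time extends them to all $t\in[-1,0]$.

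Finally, $\Lambda(1_{Q_1}I)\le2\Gamma N_{S_j}(R_j)\to0$. So $\Lambda$ vanishes on fields supported in $Q_1$, and (8) with $\chi=0$ is the asserted equation. ∎

## 4. Regularity and limit of the lifted gradient flow

### 4.1. Proof of the main result

Let $\phi$ be a weak solution. Given $t_0$, $x_0$, a vector $p$, a symmetric matrix $A_0>0$, and $r\le1$ with $5r^2<t_0$, consider
$$
\phi^r(t,x)=r^{-2}\big(\phi(t_0+r^2t,\,x_0+rx)-r\,p\cdot x\big).
$$
By Lemma 2.3, this is a local solution with $\rho(x)=\rho_0(x_0+rx)/\rho_0(x_0)$ and $b(y)=r\nabla V(p+ry)$. We modify $\rho$ outside $B_5$ so that it equals $1$ outside $B_6$. The data are independent of $r$, and uniform when $(x_0,p,A_0)$ ranges over a compact set with $A_0>0$. The left side of (5) becomes
$$
\mathcal X=r^{-n-2}\int_{B_{5r}(x_0)}|\nabla\phi_{t_0}-p-A_0(x-x_0)|^2dx+r^{-n}\int_{t_0-5r^2}^{t_0}\int_{B_{5r}(x_0)}|\nabla\dot\phi|^2dx\,dt. \tag{22}
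$$

*If $\mathcal X<\varepsilon^2$, then $(t_0,x_0)$ is regular.* Indeed, the inequality persists when $t_0$ is slightly increased. Theorem 3.2 then gives spatial smoothness, a positive definite Hessian, and equation (1) near $(t_0,x_0)$. By (3), $\dot\phi$ is locally bounded in time with values in $H^1_{\rm loc}$. Interior elliptic regularity for $\nabla\cdot\rho_0\nabla$, applied to (1), bounds all $x$-derivatives of $\dot\phi$ locally.

*Proof of Theorem 2.2(i).* Fix $t_0>0$. By Alexandrov's theorem [18, Theorem 14.25], $\nabla\phi_{t_0}$ has a first order expansion $p+A_0(x-x_0)+o(|x-x_0|)$ at almost every $x_0$. Since $E(\nabla\phi_{t_0})<\infty$, we have $A_0>0$ almost everywhere. At such points the first term of (22) tends to zero with $r$.

For the second term, let $f_\tau(x)=\int_{t_0-\tau}^{t_0}|\nabla\dot\phi|^2dt$, where $\tau$ runs through a sequence in $(0,t_0)$ decreasing to zero. These functions are locally integrable and decrease to zero almost everywhere. By Lebesgue's differentiation theorem, for almost every $x_0$ the upper limit of the second term is at most $Cf_\tau(x_0)$ for every $\tau$. Hence $\mathcal X\to0$ as $r\to0$, for almost every $x_0$. ∎

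*Proof of Theorem 2.2(ii).* We first note that $\nabla\phi_t\to\nabla\phi_\infty$ in $L^2_{\rm loc}$, also when $\alpha=0$. By (3) and compactness of convex functions, every sequence $t_j\to\infty$ has a subsequence along which $\phi_{t_j}$ converges locally uniformly to a convex function $\psi$. The gradients are locally bounded and converge almost everywhere. Lower semicontinuity of relative entropy and (3) give $(\nabla\psi)_*\mu_0=\mu_1$, so $\psi=\phi_\infty$.

For $x_0\in\overline B_{R+1}$, take $p=\nabla\phi_\infty(x_0)$ and $A_0=\nabla^2\phi_\infty(x_0)$. Choose a single $r$ for which the first term of (22), evaluated at $\phi_\infty$, is at most $\varepsilon^2/4$ for all these $x_0$. By the convergence just proved and (3), $\mathcal X<\varepsilon^2$ for all large $t_0$, uniformly in $x_0$.

For large times, then, the flow is regular on $B_{R+1}$. It also has time-independent $C^k$ bounds there, and a time-independent lower bound on its Hessian. Convergence in every $C^k(B_R)$ follows by compactness.

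Now let $\alpha>0$ and $u=\phi-\phi_\infty$. By (3), with $s=t-1$, and the Poincaré inequality,
$$
\|u\|_{H^1(B_{R+1})}+\|\nabla\dot u\|_{L^2(B_{R+1})}\le Ce^{-\alpha t}.
$$
Subtracting the stationary equation from (1) gives $\mathcal D\dot u+\mathcal Au=0$, where
$$
\mathcal D=-\nabla\cdot\rho_0\nabla,\qquad \mathcal Au=\nabla\cdot\nabla\cdot\big(\rho_0\,G\,\nabla^2u\,G_\infty\big)-\nabla\cdot(\rho_0W\nabla u).
$$
Here $G=(\nabla^2\phi)^{-1}$, $G_\infty=(\nabla^2\phi_\infty)^{-1}$, and $W=\int_0^1\nabla^2V(\nabla\phi_\infty+s\nabla u)\,ds$.

We regard $\mathcal A$ as a linear operator. All $x$-derivatives of its coefficients are bounded uniformly in time, and its principal symbol $\rho_0(\xi^\top G\xi)(\xi^\top G_\infty\xi)$ is at least $c|\xi|^4$. Since $\mathcal Au=-\mathcal D\dot u$ is $O(e^{-\alpha t})$ in $H^{-1}(B_{R+1})$, interior elliptic estimates give
$$
\|u\|_{H^3(B_{R+1/2})}\le Ce^{-\alpha t}. \tag{23}
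$$

Let $\zeta(t,x)$ be a smooth cutoff with spatial support in a ball $B'\subset B_{R+1/2}$. Apply $\partial^\beta$ to the equation, multiply by $\zeta^2\partial^\beta\mathcal Du$, and sum over $|\beta|=k$. Moving $\zeta$ through $\partial^\beta\mathcal D$ and $\partial^\beta\mathcal A$ produces errors bounded by $C\|u\|_{H^{k+2}(B')}$, in $H^1$ and $H^{-1}$ respectively. The remaining form in $\zeta u$ has a positive principal symbol of order $2k+6$. Gårding's inequality therefore yields
$$
\frac{d}{dt}\sum_{|\beta|=k}\|\zeta\partial^\beta\mathcal Du\|_{L^2}^2+c\|\zeta u\|^2_{H^{k+3}}\le C\|u\|^2_{H^{k+2}(B')}.
$$
Integrate this for $k=0,1,\dots,j$ on nested cylinders inside $(t-1,t]\times B_{R+1/2}$, with cutoffs that vanish at the initial time of each cylinder. Starting from (23), we obtain $\|\mathcal Du(t)\|_{H^j(B_{R+1/4})}\le C_je^{-\alpha t}$ for every $j$. Elliptic regularity for $\mathcal D$ and the Sobolev embedding give the stated rate. ∎

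*Proof of Theorem 2.2(iii).* Extend the solution by $\phi_t=\phi_0$ for $t<0$. Since $E(\nabla\phi_0)<\infty$, the extension has a square integrable time derivative.

For $t<0$, use the smooth drift $b=-\rho_0^{-1}\nabla\cdot(\rho_0G_0)$, where $G_0=(\nabla^2\phi_0)^{-1}$. If $v$ is a compactly supported Lipschitz function and $\phi_0+v$ is convex, then $D_s^2v\ge0$, so
$$
\int\rho_0\,b\cdot\nabla v\,dx=\int\rho_0G_0:D^2v\ge\int\rho_0G_0:\nabla^2v\,dx .
$$
Thus the rescaled extension is a local solution, without the restriction $5r^2<t_0$.

For $x_0\in\overline B_R$, take $p=\nabla\phi_0(x_0)$ and $A_0=\nabla^2\phi_0(x_0)$. Choose $r$ so that $\mathcal X\le\varepsilon^2/4$ at $t_0=0$ for all these $x_0$. By continuity, $\mathcal X<\varepsilon^2$ for $t_0$ in some interval $[0,\tau_R]$, uniformly in $x_0$. This gives regularity and uniform $C^k$ bounds. Together with continuity in $L^2$ at $t=0$, the bounds imply convergence in $C^k(B_R)$. ∎

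### 4.2. Gaussian distributions

Let $\mu_0$ and $\mu_1$ be centered Gaussians with covariances $\Sigma_0$ and $\Sigma_1$, and put $\alpha=\lambda_{\min}(\Sigma_1^{-1})$. Then $\nabla\phi_\infty(x)=P_\infty x$. The matrix flow of [15, §2.4.3] is
$$
\dot P=P^{-1}\Sigma_0^{-1}-\Sigma_1^{-1}P+Z,
$$
where $Z$ satisfies $Z\Sigma_0+\Sigma_0Z^\top=0$ and makes the right side symmetric.

The field $\rho_0Zx$ is divergence free, so $Zx$ is orthogonal to $K$. Convexity of the integrand in (2) and integration by parts then give $-\dot Px\in\partial E(Px)$. The matrix flow is thus the weak solution for a linear initial map, and Theorem 2.2(ii) extends its convergence rate to every initial map in $K$.

The exponent cannot be improved on $K$. If $\Sigma_1^{-1}a=\alpha a$, then $\nabla\phi_t(x)=P_\infty x+e^{-\alpha t}a$ is a weak solution.

In this setting we can also say how fast the singular set recedes.

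**Corollary 4.1.** *For these Gaussian distributions and any $\nabla\phi_0\in K$, there is $t_*$ such that $(t,x)$ is regular whenever*
$$
t\ge t_*\qquad\text{and}\qquad x^\top\Sigma_0^{-1}x\le4\alpha t-(n+3)\log t .
$$

*Proof.* Let $(t_0,x_0)$ be such a point. Take $r=t_0^{-1/2}$, $p=P_\infty x_0$, and $A_0=P_\infty$. Since $r|x_0|\le C$, the data of the rescaled problem are bounded independently of $(t_0,x_0)$. On $B_{5r}(x_0)$ we have $\rho_0\ge c\,e^{-2\alpha t_0}t_0^{(n+3)/2}$. Hence (3) gives
$$
\mathcal X\le Cr^{-n-2}\,t_0^{-(n+3)/2}=Ct_0^{-1/2},
$$
which is less than $\varepsilon^2$ for large $t_0$. ∎

## 5. Outlook

### 5.1. Existence of singular points

Under the assumptions of Theorem 2.2(iii), the singular set over any closed ball is a compact subset of $(0,\infty)\times\mathbb R^n$ with null time slices. We do not know whether it can be nonempty. Modin's conjecture, if read as including smoothness at all points and all times, therefore remains open.

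### 5.2. Regularity in time

At regular points we obtain only Lipschitz dependence on time. Locally, (1) determines $\dot\phi$ up to a solution of $\nabla\cdot(\rho_0\nabla f)=0$, through which distant singularities could act. A similar effect limits interior time regularity for the Navier–Stokes equations [17]. Any improvement is likely to need a global argument.
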